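# SAM near and far from minima: an exact stability criterion and a two-sided edge of stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Un-normalized Sharpness Aware Minimization (SAM), with learning rate $\eta$ and radius $\rho$, has been observed to hold the largest Hessian eigenvalue near the solution of $\eta\lambda(1+\rho\lambda)=2$. Agarwala and Dauphin proved that this value separates convergence from instability near a zero of a squared loss with nonsingular tangent kernel. We extend their theorem in two directions. First, for any analytic loss and any critical point, however degenerate, we show that SAM is stable if and only if the point locally minimizes an explicit modified loss. The only exceptions occur when the Hessian has one of three specific eigenvalues. Second, we dispense with the critical point. A dimension-free inequality, valid on every trajectory, shows that whenever the loss falls slowly relative to the squared gradient, the gradient concentrates on the eigenspaces near those three values. For trajectories on which this behavior survives a small perturbation, and without strongly negative curvature, we bound the largest eigenvalue from both sides. The errors have optimal order.

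## 1 Introduction

A first-order optimizer with a finite step size limits the curvature of the regions in which it can train. For gradient descent (GD), the largest Hessian eigenvalue tends to settle near $2/\eta$, the *edge of stability* (EOS) [Cohen et al., 2021]. SAM [Foret et al., 2021] evaluates the gradient after an ascent step, and this moves the edge.

Agarwala and Dauphin [2023] identified the new edge for un-normalized SAM:

$$\eta\lambda_{\max}(1+\rho\lambda_{\max})\approx 2. \tag{1}$$

Their Theorem 2.2 concerns a smooth model with squared (MSE) loss, near a point where the residual vanishes and the neural tangent kernel (NTK) is positive definite. Below the edge, nearby trajectories converge exponentially. Above it, each small ball contains an initialization whose trajectory leaves the ball.

These hypotheses exclude singular minima, minima of positive loss, and saddles. They also exclude the situation emphasized by the experiments of that paper, in which (1) holds long before a minimum is reached. We treat all of these cases through one identity for the change of a modified loss along the SAM iterates.

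### 1.1 Related work

Nonconvex convergence theorems for un-normalized SAM treat the ascent step as a small error in the gradient. They require $\rho\Lambda<1$, where $\Lambda$ bounds the Hessian [Andriushchenko and Flammarion, 2022; Khanh et al., 2024; Adly and Le, 2026], or rescale the radius to keep the error small [Oikonomou and Loizou, 2026]. In that range, Khanh et al. also use a Łojasiewicz inequality to obtain convergence of the iterates. The range stops short of the edge whenever $\rho>\eta$. Quadratic approximations give an edge for normalized SAM [Long and Bartlett, 2024] and show that saddles can attract SAM [Kim et al., 2023; Compagnoni et al., 2023].

For GD, Damian et al. [2023] explain the edge by a cubic feedback, under structural assumptions on the trajectory. MacDonald et al. [2025], MacDonald and Vidal [2026] and Gan [2026] analyze it near smooth manifolds of minima. The closest precedents for our results away from minima are Ahn et al. [2022] and Litman [2026], who relate the progress of GD to its directional curvature. Litman's identity determines a weighted *mean* of this curvature. His concentration theorem additionally assumes that the total weighted excess above $2/\eta$ is finite. We bound the *mean square* distance of the eigenvalues from the edge with no such assumption.

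Our stability criterion is modeled on the theorem of Absil and Kurdyka [2006] that the stable equilibria of an analytic gradient flow are its local minima. We use the finite-length argument of Łojasiewicz [1963] in the discrete form of Absil et al. [2005] and Attouch and Bolte [2009].

### 1.2 Our contributions

For arbitrary $\eta>0$ and $\rho\ge0$, we prove the following.

- On every trajectory, the progress made by SAM determines how closely the gradient concentrates on three special eigenvalues, of which the SAM edge is the only positive one (Theorem 2.1).
- At critical points of any rank and signature, stability is equivalent to local minimality of a modified loss, provided those three eigenvalues are absent. Above the edge, almost every nearby initialization escapes (Theorem 2.2). This contains the theorem of Agarwala and Dauphin.
- Relation (1) holds with explicit upper and lower bounds wherever training is robustly slow and negative curvature is moderate. No minimum needs to exist (Theorem 2.3).
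- The first result extends, path by path, to minibatch training (Theorem 2.5).

## 2 General smooth losses

### 2.1 Basic model

Let $\mathcal L:\mathbb R^P\to\mathbb R$ be $C^2$, with gradient $g$ and locally Lipschitz Hessian $H$. Un-normalized SAM is the iteration

$$\theta_{t+1}=\Phi(\theta_t)=\theta_t-\eta F(\theta_t),\qquad F(\theta)=g\big(\theta+\rho g(\theta)\big).$$

A subscript $t$ denotes evaluation at $\theta_t$. Define

$$s(\lambda)=\eta\lambda(1+\rho\lambda),\qquad p(\lambda)=(1+\rho\lambda)\Big(1-\frac{s(\lambda)}2\Big).$$

The SAM edge $\lambda_c$ is the positive solution of $s(\lambda)=2$. The roots of $p$ are $\lambda_c$ and, when $\rho>0$, the two negative numbers $-1/\rho$ and $-1/\rho-\lambda_c$.

We use three modifications of the loss:

$$W=\mathcal L+\frac\rho2\|g\|^2,\qquad E=W-\frac\eta4\|F\|^2,\qquad V=\frac{W+W\circ\Phi}{2}+\frac\eta4\langle F,F\circ\Phi\rangle. \tag{2}$$

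The function $W$ is the familiar small-radius surrogate for SAM [Compagnoni et al., 2023]. The last term of $E$ has the opposite sign to the backward-error penalty of Barrett and Dherin [2021], and this sign allows $E$ to detect the edge. At $\rho=0$, the function $2V$ agrees with the edge coupling of Litman [2026] on orbits of period two.

For quantitative statements, fix a convex set $K$ and a convex set $\Omega$ containing $x$ and $x+\rho g(x)$ for every $x\in K$. Suppose that $\|H\|\le\Lambda$ and that $H$ is $M$-Lipschitz on $\Omega$, with $M>0$. Every bounded trajectory lies in such a set $K$. Put

$$b=1+\rho\Lambda,\qquad a=1+\eta\Lambda b,\qquad c_0=a(\rho a+\eta b^2),\qquad \kappa=Mc_0^2 .$$

The dimensionless number $\kappa\|g\|$ measures the nonlinearity of one step.

### 2.2 Full batch theory

#### 2.2.1 Eigenvalues along the trajectory

Our first theorem compares the progress of training with the Hessian spectrum seen by the gradient (proof in Appendix A.1).

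**Theorem 2.1.** *If $\theta_0,\dots,\theta_{T+1}\in K$, then*

$$\left|\Big(\sum_{t<T}\|p(H_t)g_t\|^2\Big)^{1/2}-\Big(\frac{(V_0-V_T)_+}{\eta}\Big)^{1/2}\right|\le\kappa\Big(\sum_{t<T}\|g_t\|^4\Big)^{1/2}. \tag{3}$$

*Moreover, $|V_t-\mathcal L_t|\le c_0\|g_t\|^2$ for $t\le T$.*

To interpret this, suppose $g_0\ne0$, and let $(\lambda_{i,t},v_{i,t})$ be orthonormal eigenpairs of $H_t$. Let $\nu_T$ be the probability measure that gives $\lambda_{i,t}$ weight proportional to $\langle g_t,v_{i,t}\rangle^2$, for $t<T$. Define the *efficiency*

$$\mathrm{eff}_T=\frac{(V_0-V_T)_+}{\eta\sum_{t<T}\|g_t\|^2}.$$

Up to two endpoint terms, this is the actual decrease of the loss divided by the decrease that small gradient steps would predict. Then (3) implies

$$\Big|\,\|p\|_{L^2(\nu_T)}-\sqrt{\mathrm{eff}_T}\,\Big|\le\kappa\max_{t<T}\|g_t\|. \tag{4}$$

When the right side is small, the efficiency is small *if and only if* the gradient concentrates on eigenvalues near the roots of $p$. Deviations above and below the edge cannot cancel in (4). The eigenvalues may have any multiplicity and may cross.

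#### 2.2.2 Stability of critical points

Let $g(\theta^*)=0$ and $H^*=H(\theta^*)$. We call $\theta^*$ *stable* if, for every neighborhood of $\theta^*$, all trajectories starting sufficiently close to $\theta^*$ remain in that neighborhood.

We use the Łojasiewicz inequality: for some $C>0$ and $\alpha\in[\frac12,1)$,

$$|\mathcal L(\theta)-\mathcal L(\theta^*)|^\alpha\le C\|g(\theta)\|\quad\text{near }\theta^*. \tag{Ł}$$

It holds at every critical point of a real analytic loss [Łojasiewicz, 1963].

Let $N=\ker H^*$. For small $u\in N$, the implicit function theorem gives a unique small $w(u)\in N^\perp$ such that $g(\theta^*+u+w(u))\in N$. The *reduced loss* is $\ell(u)=\mathcal L(\theta^*+u+w(u))$. This is the classical Lyapunov–Schmidt reduction.

The following theorem is proved in Appendix B.1.

**Theorem 2.2.** *Let $\theta^*$ be a critical point. Assume that (Ł) holds and that no eigenvalue of $H^*$ is a root of $p$. Then the following are equivalent.*

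*(a) The point $\theta^*$ is stable.*

*(b) The point $\theta^*$ is a local minimum of $E$.*

*(c) Every nonzero eigenvalue of $H^*$ satisfies $0<\eta\lambda(1+\rho\lambda)<2$, and $0$ is a local minimum of $\ell$.*

***Convergent regime.** If these conditions hold, every trajectory starting near $\theta^*$ converges to a critical point with loss $\mathcal L(\theta^*)$. The distance to the limit decays exponentially if $\alpha=\frac12$, and is $O(t^{-(1-\alpha)/(2\alpha-1)})$ otherwise.*

***Divergent regime.** If they fail, there is a ball around $\theta^*$ that is left by every trajectory starting in it with $E(\theta_0)<E(\theta^*)$. Such initializations occur arbitrarily close to $\theta^*$.*

*Finally, suppose some eigenvalue has $s(\lambda)\notin[0,2]$. Then, even without the two assumptions, almost every trajectory starting in a sufficiently small ball around $\theta^*$ leaves that ball.*

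At a local minimum of $\mathcal L$, the condition on $\ell$ is automatic and $H^*\succeq0$. Hence **every local minimum of every analytic loss is in the convergent regime if $s(\lambda_{\max})<2$, and almost every nearby trajectory escapes if $s(\lambda_{\max})>2$.**

To recover the theorem of Agarwala and Dauphin, take $\mathcal L=\frac12\|z\|^2$ with $z$ smooth, $z(\theta^*)=0$, and Jacobian $J$ satisfying $JJ^\top\succ0$ at $\theta^*$. Then $\|g\|^2\ge2\lambda_{\min}(JJ^\top)\mathcal L$, so (Ł) holds with $\alpha=\frac12$. The nonzero eigenvalues of $H^*=J^\top J$ are those of the NTK. Both of their regimes follow, with "some initialization" strengthened to "almost every initialization".

#### 2.2.3 The edge away from minima

Theorem 2.1 locates the eigenvalues that carry the gradient. A larger eigenvalue could still be present if the gradient had almost no component along it. A small perturbation would reveal such an eigenvalue, which suggests the hypothesis in part (ii) below.

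Fix $0<\omega\le\frac1{20}$, and let $n=\lfloor1/(20\omega)\rfloor$ and $r=2\eta b\omega/\kappa$. Call a point $\theta_0$ *$\omega$-slow* if its iterates $\theta_0,\dots,\theta_{n+1}$ lie in $K$ and

$$\kappa\max_{t<n}\|g_t\|\le\omega,\qquad V_0-V_n\le\omega^2\,\eta\sum_{t<n}\|g_t\|^2 .$$

Here $\theta_0$ may be any point of a training run.

**Theorem 2.3.** *Let $\theta_0$ be $\omega$-slow, and let $\lambda_{\max}$ be the largest eigenvalue of $H(\theta_0)$.*

*(i) If $g(\theta_0)\neq0$ and $I+2\rho H\succeq0$ on $K$, then*

$$\eta\lambda_{\max}(1+\rho\lambda_{\max})\ge2-8\omega.$$

*(ii) If every point within distance $\zeta r$ of $\theta_0$ is $\omega$-slow, where $0<\zeta\le1$, then*

$$\eta\lambda_{\max}(1+\rho\lambda_{\max})\le1+(6/\zeta)^{40\omega}.$$

The proof is in Appendix B.2. For fixed $\zeta$, the two bounds give (1) with error $O(\omega)$. The error tends to zero whenever $\omega\log(6/\zeta)\to0$, so robustness to very small perturbations suffices.

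Over an infinite horizon, we obtain conclusions without assuming slowness (proof in Appendix B.3).

**Corollary 2.4.** *Consider a bounded trajectory contained in $K$.*

*(i) Either $\sum_t\|g_t\|^2<\infty$, or $\limsup_T\|p\|_{L^2(\nu_T)}\le\kappa\limsup_t\|g_t\|$.*

*(ii) If $\mathcal L$ is analytic and $g_t\to0$, then either $\theta_t$ converges or $\min_i|p(\lambda_{i,t})|\to0$.*

### 2.3 SGD theory

Write a minibatch SAM step as

$$\theta_{t+1}=\theta_t-\eta(F_t+\xi_t), \tag{5}$$

where $\xi_t$ is its deviation from the full batch direction. The ascent step generally makes $\xi_t$ biased, so we allow an arbitrary sequence. Set $\gamma_t=\|g_t\|+\|\xi_t\|+\|\xi_{t+1}\|$ and

$$V_t=\frac{W_t+W_{t+1}}2+\frac\eta4\langle F_t,F_{t+1}\rangle+\frac\eta4\langle F_t+F_{t+1},\xi_t\rangle .$$

This agrees with (2) when the noise vanishes.

**Theorem 2.5.** *If the iterates $\theta_0,\dots,\theta_{T+1}$ of (5) lie in $K$, then the left side of (3) is at most*

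$$2\kappa\Big(\sum_{t<T}\gamma_t^4\Big)^{1/2}+2a\Big(\sum_{t\le T}\|\xi_t\|^2\Big)^{1/2}.$$

*Moreover, $|V_t-\mathcal L_t|\le2c_0\gamma_t^2$ for $t\le T$.*

The proof is in Appendix A.2. Concentration therefore persists while the noise is small relative to the full batch gradient.

## 3 Examples on basic models

### 3.1 Quadratic regression model

In the model studied by Agarwala and Dauphin, the residual $z$ is quadratic in $\theta$ with constant second derivative $Q$. Thus $H=J^\top J+z\cdot Q$, and we may take

$$\Lambda=\sup_\Omega\big(\|J\|^2+\|Q\|\|z\|\big),\qquad M=3\|Q\|\sup_\Omega\|J\|.$$

The curvature condition in Theorem 2.3(i) holds if $2\rho\|Q\|\|z\|\le1$ on $K$. The largest eigenvalues of the Hessian and the NTK differ by at most $\|Q\|\|z\|$. For small $\|Q\|$, the bounds are therefore informative even when the residual is of order one.

The loss is polynomial, so Theorem 2.2 needs no rank condition. For example, consider $\frac12\|UU^\top-\Sigma\|_F^2$ with $\Sigma$ singular. The NTK is singular at every exact factorization, and $\lambda_{\max}=4\|\Sigma\|$ there. Every exact factorization is in the convergent regime if $s(4\|\Sigma\|)<2$.

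### 3.2 A degenerate critical point

Let $\mathcal L(x,u)=\frac\lambda2(x-u^2)^2+\beta u^6$ with $0<s(\lambda)<2$. The reduced loss at the origin is $\beta u^6$, so the origin is stable exactly when $\beta\ge0$. The linearization does not depend on $\beta$ and cannot decide this. For $\rho>0$, the conclusion also covers the negative values $-1/\rho-\lambda_c<\lambda<-1/\rho$.

### 3.3 A loss with no minimum

Consider the following version of the toy model of Damian et al. [2023], with $h>0$ small:

$$\mathcal L(x,u)=\tfrac12(\lambda_c+u)x^2-h^2u .$$

Its only critical points are two saddles at $u=-\lambda_c$. Take $K$ to be the unit ball, with $\Lambda$ and $M$ independent of $h$. On the box $|x|,|u|\le4h$,

$$g=(\lambda_cx,0)+O(h^2),\qquad H=\mathrm{diag}(\lambda_c,0)+O(h),\qquad \Phi(x,u)=(-x,u)+O(h^2).$$

A trajectory starting within $h/2$ of $(5h/2,\pm2h)$ therefore stays in the box, with $|x_t|\ge h$, for $c/h$ steps, where $c>0$ is fixed. During this time $\|g_t\|\asymp h$ and $\|p(H_t)g_t\|=O(h^2)$.

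By (4), all these initializations are $\omega$-slow with $\omega=Ch$, for a large fixed $C$. Both parts of Theorem 2.3 thus apply at $(5h/2,\pm2h)$, with $\zeta$ independent of $h$. At these points $\lambda_{\max}=\lambda_c\pm2h+O(h^2)$. Hence the order $\omega$ in that theorem is optimal on both sides.

### 3.4 A minimum exactly at the edge

Let $P=1$ and $\mathcal L'(x)=\lambda_cx+x^2-\beta x^3$, with $\mathcal L(0)=0$ and $\beta>2\rho$. Writing $m=1+\rho\lambda_c$, we find $\Phi(x)=-x+c_2x^2+c_3x^3+O(x^4)$, where

$$c_3=\eta\big[\beta(\rho\lambda_c+m^3)-2\rho m\big]>0.$$

Further expansion gives

$$\Phi(\Phi(x))=x-2(c_2^2+c_3)x^3+O(x^4),\qquad E(x)=\big(\tfrac13-m^2\big)x^3+O(x^4).$$

The origin is stable but does not minimize $E$. So the spectral assumption in Theorem 2.2 cannot be removed.

In this example, inequality (A.7) below gives $V_0-V_1=O(|x_0|^5)$, whereas $|p(H_0)g_0|\asymp x_0^2$. For $T=1$, the left side of (3) is therefore of order $\|g_0\|^2$. The power of the gradient in Theorem 2.1 is optimal.

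## 4 Connection to realistic models

Networks with analytic activations satisfy (Ł) under both MSE and cross-entropy, with or without weight decay. Theorem 2.2 applies to their minima without an interpolation assumption. It also permits large radii. The two-class CIFAR experiment of Agarwala and Dauphin uses $\rho/\eta=2.5$, for which $\rho\lambda_c\approx1.8$. This lies outside the range $\rho\Lambda<1$ of the nonconvex results cited in Section 1.1.

Theorem 2.1 holds on any time window, so it applies separately to the phases of a schedule that turns SAM on and off. A varying radius $\rho_t$ is covered by Theorem 2.5 with $\|\xi_t\|\le\Lambda|\rho_t-\rho|\|g_t\|$, provided the ascent points lie in $\Omega$. This includes normalized SAM while the gradient norm is nearly constant.

We report no new experiments. In particular, we have not measured whether $\kappa\|g_t\|$ is small in large networks.

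## 5 Discussion

The same polynomial governs SAM near and far from critical points. To leading order, one step lowers the modified loss by $\eta\|p(H)g\|^2$, on either side of the edge. Crossing the edge turns a minimum of $\mathcal L$ into a point that no longer minimizes $E$, and SAM leaves it while continuing to decrease $E$. When steps are weakly nonlinear, sustained motion without progress is possible only near the roots of $p$.

## 6 Future work

Theorem 2.3 identifies the largest eigenvalue during slow training. It does not prove that a given model enters or remains in that regime, which requires information about progressive sharpening. Stability exactly at a root of $p$ also remains open in general, and Section 3.4 shows that it needs a different criterion. For small batches, an improvement of Theorem 2.5 would have to use the distribution of the noise.

## A Dynamics of the modified loss

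### A.1 Proof of Theorem 2.1

**Basic estimates.** Let $S=H+\rho H^2$, a symmetric matrix. We have

$$\nabla W=(I+\rho H)g,\qquad DF(x)=H\big(x+\rho g(x)\big)\big(I+\rho H(x)\big).$$

For $x,y\in K$, the bounds on $H$ and Taylor's theorem give

$$\|F(x)\|\le b\|g(x)\|,\qquad\|F(x)-\nabla W(x)\|\le\tfrac12M\rho^2\|g(x)\|^2, \tag{A.1}$$

$$\|DF(x)-S(x)\|\le M\rho b\|g(x)\|,\qquad\|DF(x)-DF(y)\|\le2Mb^2\|x-y\|. \tag{A.2}$$

For the last bound, note that $x\mapsto x+\rho g(x)$ is $b$-Lipschitz. The two factors of $DF$ thus contribute $Mb^2$ and $\rho\Lambda M\le Mb^2$. In particular, the first-order Taylor remainder of $F$ between $x$ and $y$ is at most $Mb^2\|x-y\|^2$.

Fix $t<T$ and put $\gamma=\|g_t\|$. We obtain in turn

$$\|\theta_{t+1}-\theta_t\|\le\eta b\gamma,\qquad\|g_{t+1}\|\le a\gamma,\qquad\|\theta_{t+2}-\theta_{t+1}\|\le\eta ab\gamma .$$

Hence every $y$ in the triangle with vertices $\theta_t,\theta_{t+1},\theta_{t+2}$ satisfies

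$$\|y-\theta_{t+1}\|\le\eta ab\gamma,\qquad\|g(y)\|\le a\gamma+\Lambda\eta ab\gamma=a^2\gamma. \tag{A.3}$$

**An exact identity.** Define

$$R(x,y)=W(y)-W(x)-\tfrac12\langle F(x)+F(y),\,y-x\rangle .$$

When $\rho=0$, this is the error of the trapezoid rule, whose cubic bound is a known tool in optimization [Marumo and Takeda, 2024]. We also use its antisymmetry, $R(y,x)=-R(x,y)$.

Put $R_t=R(\theta_t,\theta_{t+1})$ and $\bar F_t=\frac12(F_t+F_{t+1})$. Then

$$W_{t+1}-W_t=R_t-\eta\langle\bar F_t,F_t\rangle,\qquad \tfrac14\big(\|F_{t+1}\|^2-\|F_t\|^2\big)=\tfrac12\langle\bar F_t,F_{t+1}-F_t\rangle .$$

Subtracting $\eta$ times the second equation from the first gives

$$E_{t+1}-E_t=-\eta\|\bar F_t\|^2+R_t. \tag{A.4}$$

Substitution in (2) shows that $V_t=E_t+\frac12R_t$. By antisymmetry,

$$V_{t+1}-V_t+\eta\|\bar F_t\|^2=\tfrac12(R_t+R_{t+1})=\tfrac12\big[R(\theta_{t+1},\theta_{t+2})-R(\theta_{t+1},\theta_t)\big]. \tag{A.5}$$

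**The remainder.** Differentiating and regrouping,

$$\begin{aligned}\nabla_yR(x,y)={}&\big[\nabla W(y)-F(y)\big]+\tfrac12\big[F(y)-F(x)-DF(y)(y-x)\big]\\&+\tfrac12\big[DF(y)-DF(y)^\top\big](y-x).\end{aligned}$$

Since $S$ is symmetric, (A.1) and (A.2) bound the norm of this vector by

$$\tfrac12M\rho^2\|g(y)\|^2+\tfrac12Mb^2\|y-x\|^2+M\rho b\|g(y)\|\|y-x\|=\tfrac M2\big(\rho\|g(y)\|+b\|y-x\|\big)^2 .$$

For $x=\theta_{t+1}$ and $y$ in the triangle, (A.3) shows that this is at most $\frac\kappa2\gamma^2$. Integrating from $y=\theta_{t+1}$, where $R$ vanishes, to $y=\theta_t$ gives

$$|R_t|\le\tfrac12\eta b\kappa\gamma^3. \tag{A.6}$$

Now integrate from $\theta_t$ to $\theta_{t+2}=\theta_t-2\eta\bar F_t$. By (A.5),

$$\big|V_{t+1}-V_t+\eta\|\bar F_t\|^2\big|\le\tfrac12\eta\kappa\gamma^2\|\bar F_t\|. \tag{A.7}$$

**The averaged direction.** Write $F_{t+1}=F_t-\eta DF_tF_t+d$, where $\|d\|\le M\eta^2b^4\gamma^2$. Since $p(H)g=(I-\frac\eta2S)\nabla W$,

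$$\bar F_t-p(H_t)g_t=\big(I-\tfrac\eta2S_t\big)(F_t-\nabla W_t)-\tfrac\eta2(DF_t-S_t)F_t+\tfrac12d .$$

Using $\|I-\frac\eta2S_t\|\le a$, we obtain

$$\|\bar F_t-p(H_t)g_t\|\le\tfrac M2\big(a\rho^2+\eta\rho b^2+\eta^2b^4\big)\gamma^2\le\tfrac\kappa2\gamma^2. \tag{A.8}$$

**Summation.** Set

$$X=\Big(\sum_{t<T}\|\bar F_t\|^2\Big)^{1/2},\qquad Y=\frac\kappa2\Big(\sum_{t<T}\|g_t\|^4\Big)^{1/2},\qquad\Delta=\frac{V_0-V_T}\eta .$$

Summing (A.7) and applying Cauchy–Schwarz gives $|\Delta_+-X^2|\le|\Delta-X^2|\le XY$. Therefore

$$\big|\sqrt{\Delta_+}-X\big|\le Y. \tag{A.9}$$

Indeed, if $X>0$ we divide by $\sqrt{\Delta_+}+X\ge X$, and if $X=0$ then $\Delta=0$. By (A.8) and the triangle inequality in $\ell^2$, the first term in (3) is also within $Y$ of $X$. This proves (3).

Finally, for $t\le T$ the gradient has norm at most $a\gamma$ on $[\theta_t,\theta_{t+1}]$, so $|\mathcal L_{t+1}-\mathcal L_t|\le\eta ab\gamma^2$. From (2),

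$$|V_t-\mathcal L_t|\le\big(\tfrac12\eta ab+\tfrac12\rho a^2+\tfrac14\eta ab^2\big)\gamma^2\le c_0\gamma^2 .\qquad\blacksquare$$

### A.2 Proof of Theorem 2.5

Under (5),

$$\|\theta_{t+1}-\theta_t\|\le\eta b(\|g_t\|+\|\xi_t\|),\qquad\|g_{t+1}\|\le a(\|g_t\|+\|\xi_t\|),\qquad\|\theta_{t+2}-\theta_{t+1}\|\le\eta ab\gamma_t .$$

Thus (A.3) and the bound on $\nabla_yR$ hold with $\gamma=\gamma_t$. We still have $V_t=E_t+\frac12R_t$. The right sides of (A.4) and (A.5) gain the term $-\eta\langle\bar F_t,\xi_t\rangle$. Also $\theta_{t+2}-\theta_t=-2\eta(\bar F_t+\bar\xi_t)$, where $\bar\xi_t=\frac12(\xi_t+\xi_{t+1})$. Inequality (A.7) becomes

$$\big|V_{t+1}-V_t+\eta\|\bar F_t\|^2\big|\le\eta\|\bar F_t\|\|\xi_t\|+\tfrac12\eta\kappa\gamma_t^2\big(\|\bar F_t\|+\|\bar\xi_t\|\big).$$

Define $X,Y,\Delta$ as before, with $\gamma_t$ in place of $\|g_t\|$. Let $Z=(\sum_{t\le T}\|\xi_t\|^2)^{1/2}$ and $m=Y+Z$. Summation gives

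$$|\Delta_+-X^2|\le XZ+Y(X+Z)\le Xm+m^2/4 .$$

Put $\delta=|\sqrt{\Delta_+}-X|$. If $\delta>m$, dividing by $\sqrt{\Delta_+}+X\ge\max(X,\delta)$ gives $\delta\le\frac54m$. So $\delta\le\frac54m$ in all cases.

In the derivation of (A.8), the step now contains $F_t+\xi_t$, which has norm at most $b\gamma_t$. The only new term is $-\frac\eta2S_t\xi_t$. Hence

$$\|\bar F_t-p(H_t)g_t\|\le\tfrac\kappa2\gamma_t^2+\tfrac{a-1}2\|\xi_t\|.$$

The left side of (3) is therefore at most $\frac54(Y+Z)+Y+\frac{a-1}2Z\le4Y+2aZ$, as claimed. The additional term in $V_t$ has absolute value at most $\frac12\eta ab\gamma_t^2\le c_0\gamma_t^2$, which gives the bound on $V_t-\mathcal L_t$. $\blacksquare$

## B SAM edge of stability

### B.1 Proof of Theorem 2.2

Normalize $\mathcal L(\theta^*)=0$, so that $E(\theta^*)=0$. Take $K$ to be the closed unit ball around $\theta^*$. Below, $B$ is a sufficiently small closed ball around $\theta^*$, and $c,C$ denote positive constants that may change between lines.

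**Step 1: descent and length.** The matrix $p(H^*)$ is invertible, so $\|p(H)g\|\ge c\|g\|$ on $B$. By (A.4), (A.6) and (A.8),

$$E(\theta)-E(\Phi(\theta))\ge c\|g(\theta)\|^2\qquad(\theta\in B). \tag{B.1}$$

Since $|E-\mathcal L|\le C\|g\|^2$ and $1/\alpha\le2$, condition (Ł) gives

$$|E|^\alpha\le C\|g\|\quad\text{on }B\cup\Phi(B). \tag{B.2}$$

Let $\psi(\tau)=\operatorname{sgn}(\tau)|\tau|^{1-\alpha}$. For $\tau>\tau'$, of either sign, integration of $\psi'$ gives

$$\psi(\tau)-\psi(\tau')\ge\frac{(1-\alpha)(\tau-\tau')}{\max(|\tau|,|\tau'|)^\alpha}.$$

Apply this with $\tau=E(\theta)$ and $\tau'=E(\Phi(\theta))$. Using (B.1), (B.2) and $\|g(\Phi(\theta))\|\le a\|g(\theta)\|$, we find

$$\psi(E(\theta))-\psi(E(\Phi(\theta)))\ge c\|g(\theta)\|.$$

This also holds trivially when $g(\theta)=0$. Since $\|\Phi(\theta)-\theta\|\le\eta b\|g(\theta)\|$, whenever $\theta_j,\dots,\theta_{k-1}\in B$ we have

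$$\sum_{t=j}^{k-1}\|\theta_{t+1}-\theta_t\|\le C\big[\psi(E_j)-\psi(E_k)\big]. \tag{B.3}$$

**Step 2: trajectories that stay in $B$.** Such a trajectory has finite length by (B.3), and so has a limit $\theta_\infty$. By (B.1), $g_t\to0$. The limit is thus critical, and (Ł) shows that its loss is zero. In particular $E_t$ decreases to $0$, so $E_t\ge0$ for all $t$.

Inequalities (B.1)–(B.3) give

$$E_t-E_{t+1}\ge cE_t^{2\alpha},\qquad\|\theta_t-\theta_\infty\|\le CE_t^{1-\alpha}.$$

For $\alpha=\frac12$, this is exponential convergence. For $\alpha>\frac12$, either the trajectory becomes constant or all $E_t$ are positive. In the latter case, convexity of $\tau^{1-2\alpha}$ gives $E_{t+1}^{1-2\alpha}-E_t^{1-2\alpha}\ge c$. Hence $E_t=O(t^{-1/(2\alpha-1)})$, which gives the stated rate.

**Step 3: (a) is equivalent to (b).** If (b) holds, shrink $B$ so that $E\ge0$ on $B\cup\Phi(B)$. By (B.3), the length of a trajectory up to and including its first exit from $B$ is at most $C\psi(E_0)$. This tends to zero as $\theta_0\to\theta^*$. Trajectories starting close enough therefore never exit, and remain in any prescribed neighborhood. This proves (a), and Step 2 gives the convergent regime.

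If (b) fails, there are points with $E<0$ arbitrarily close to $\theta^*$. By Step 2, none of their trajectories stays in $B$. This proves the divergent regime and shows that (a) fails.

**Step 4: (b) is equivalent to (c).** Write $\theta(u)=\theta^*+u+w(u)$, a $C^1$ map. Since $g(\theta(u))\in N$ and $Dw$ takes values in $N^\perp$,

$$q:=\nabla\ell(u)=g(\theta(u)).$$

Thus $\ell$ is $C^2$. The derivative of $q$ at $0$ takes values both in $N$ and in $\operatorname{range}H^*=N^\perp$, so $\nabla^2\ell(0)=0$. For any fixed $k>0$, we therefore have $\|\nabla^2\ell\|\le1/k$ near $0$. For small $u$, the point $u'=u-kq$ then satisfies

$$\ell(u')\le\ell(u)-\tfrac k2\|q\|^2,\qquad\|\nabla\ell(u')\|\le2\|q\|. \tag{B.4}$$

Every point near $\theta^*$ has the form $\theta(u)+v$ with $v\in N^\perp$. Since $q\perp v$, as $(u,v)\to0$ we have

$$\begin{aligned}\mathcal L&=\ell(u)+\tfrac12\langle v,H^*v\rangle+o(\|v\|^2),\\ g&=q+H^*v+o(\|v\|),\\ F&=q+(I+\rho H^*)H^*v+o(\|q\|+\|v\|).\end{aligned}$$

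Substituting in (2) gives

$$E=\ell(u)+\Big(\frac\rho2-\frac\eta4\Big)\|q\|^2+\frac12\langle v,H^*p(H^*)v\rangle+o(\|q\|^2+\|v\|^2). \tag{B.5}$$

Note that $\lambda p(\lambda)=s(\lambda)(2-s(\lambda))/(2\eta)$. By assumption, this is nonzero for every nonzero eigenvalue of $H^*$. Put $C_1=|\rho/2-\eta/4|+1$.

Suppose (c) holds. Then the quadratic form in $v$ is positive definite on $N^\perp$. By (B.5), and (B.4) with $k=2C_1$,

$$E\ge\ell(u)-C_1\|q\|^2\ge\ell(u')\ge0$$

near $\theta^*$. This is (b).

Suppose (b) holds. Setting $u=0$ in (B.5) shows that $\lambda p(\lambda)\ge0$ for every nonzero eigenvalue. The inequality is strict, so $0<s(\lambda)<2$. Setting $v=0$ shows that $\ell+C_1\|\nabla\ell\|^2\ge0$ near $0$. Evaluate this at $u'$ with $k=8C_1$. By (B.4),

$$0\le\ell(u)-4C_1\|q\|^2+4C_1\|q\|^2=\ell(u).$$

This proves (c).

**Step 5: escape of almost every initialization.** This step is the standard invariant cone argument and uses neither assumption. The matrix $A=D\Phi(\theta^*)=I-s(H^*)$ is symmetric. Let $U\ne\{0\}$ be the span of its eigenvectors with eigenvalues of modulus greater than $1$. Choose $\delta>0$ so that these moduli are at least $1+\delta$. Take any closed ball $B$ around $\theta^*$ on which $\|D\Phi-A\|\le\delta/4$.

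Suppose two points of $B$ have difference $d$ with $\|d_U\|\ge\|d_{U^\perp}\|$. The difference $d'$ of their images satisfies $\|d'-Ad\|\le\frac\delta2\|d_U\|$. Hence

$$\|d'_U\|\ge(1+\delta/2)\|d_U\|\ge\|d'_{U^\perp}\|.$$

By iteration, two distinct points whose difference lies in $U$ cannot both remain in $B$ forever. The set of points that do remain is closed and meets each translate of $U$ at most once. By Fubini's theorem, it has measure zero. $\blacksquare$

### B.2 Proof of Theorem 2.3

Put $\gamma=\omega/\kappa$, so that $r=2\eta b\gamma$. We will use $\kappa\ge M(\eta^2b^4+2\eta\rho b^2)$ and $\frac1{40}\le n\omega\le\frac1{20}$.

**Slow trajectories move little.** For an $\omega$-slow point, (A.9) with $T=n$ gives $X\le\frac32\omega\gamma\sqrt n$. By Cauchy–Schwarz,

$$\sum_{t<n}\|\bar F_t\|\le\tfrac32n\omega\gamma\le\tfrac3{40}\gamma .$$

Each $\theta_t$ is reached from $\theta_0$ or $\theta_1$ by double steps $\theta_{j+2}-\theta_j=-2\eta\bar F_j$. Therefore

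$$\|\theta_t-\theta_0\|\le\eta b\gamma+\tfrac3{20}\eta\gamma\le r\qquad(t\le n). \tag{B.6}$$

**Lower bound.** By (4), $\|p\|_{L^2(\nu_n)}\le2\omega$. So some $H_t$ with $t<n$ has an eigenvalue $\lambda$ with $|p(\lambda)|\le2\omega\le\frac1{10}$.

If $\lambda\le0$, the hypothesis $1+2\rho\lambda\ge0$ would give $p(\lambda)\ge\frac12$. Hence $\lambda>0$, and $|2-s(\lambda)|\le2|p(\lambda)|\le4\omega$. By (B.6),

$$\eta\|S_t-S_0\|\le\eta(1+2\rho\Lambda)Mr\le4M\eta^2b^2\gamma\le4\omega .$$

By Weyl's inequality, the largest eigenvalue of $\eta S_0=s(H_0)$ is at least $2-8\omega$. The function $s$ is increasing where $1+2\rho\lambda\ge0$, so this eigenvalue is $s(\lambda_{\max})$. This proves (i).

**Upper bound.** Let $A=I-\eta S_0$. Since $s(\lambda_{\max})\le1+\|A\|$, we may assume $\|A\|>1$. Choose a unit eigenvector $v$ of $A$ with $\|Av\|=\|A\|$, and start a second trajectory at $\theta_0'=\theta_0+\zeta rv$.

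Both initial points are $\omega$-slow. By (B.6), both trajectories stay within $2r$ of $\theta_0$ up to time $n$, and $\|\theta'_n-\theta_n\|\le3r$. We have

$$\theta'_{t+1}-\theta_{t+1}=A_t(\theta'_t-\theta_t),$$

where $A_t$ is the average of $D\Phi$ over the segment $[\theta_t,\theta'_t]\subset K$. By (A.2),

$$\|A_t-A\|\le\eta\big(4Mb^2r+M\rho b\gamma\big)=M\gamma\big(8\eta^2b^3+\eta\rho b\big)\le8\omega .$$

Expanding the product gives

$$\|A_{n-1}\cdots A_0-A^n\|\le(\|A\|+8\omega)^n-\|A\|^n\le(e^{2/5}-1)\|A\|^n\le\tfrac12\|A\|^n .$$

It follows that $\frac12\|A\|^n\zeta r\le\|\theta'_n-\theta_n\|\le3r$. Thus $\|A\|\le(6/\zeta)^{1/n}\le(6/\zeta)^{40\omega}$, which proves (ii). $\blacksquare$

### B.3 Proof of Corollary 2.4

For (i), suppose $\sum_t\|g_t\|^2=\infty$. The sequence $V_t$ is bounded, so $\mathrm{eff}_T\to0$. Also,

$$\limsup_T\frac{\sum_{t<T}\|g_t\|^4}{\sum_{t<T}\|g_t\|^2}\le\limsup_t\|g_t\|^2 .$$

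Dividing (3) by $(\sum_{t<T}\|g_t\|^2)^{1/2}$ gives the claim.

For (ii), suppose $\min_i|p(\lambda_{i,t})|$ does not tend to zero. Then a subsequence of the iterates converges to a critical point $\theta^*$ at which $p(H^*)$ is invertible. Analyticity gives (Ł), so Steps 1 and 2 of Appendix B.1 apply there.

By (B.2) and (B.3), a stretch of the trajectory that starts in $B$ at time $j$ has length at most

$$C\sup_{t\ge j}\|g_t\|^{(1-\alpha)/\alpha}$$

up to and including its first exit. This bound tends to zero as $j\to\infty$. Taking $j$ far enough along the subsequence shows that the trajectory never leaves $B$ after time $j$. By Step 2, it converges. $\blacksquare$
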